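# On the cost of settling into a thin annulus for generalized Persidskii systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far annular settling estimates for generalized Persidskii systems can be improved when the terminal annulus $1-\omega\le\|x\|\le1$ is thin and lies strictly inside the initial one. The cost of settling is the product $LT$ of the Lipschitz constant of the vector field on the unit ball and the settling time. For zero input, dimension $n$, and $N$ scalar nonlinearities with $3\le N\le n/\ln(1/\omega)$, the least cost has order $n/(N\omega)$, with constants depending only on the initial annulus. With a bounded input, the upper and lower bounds in this range agree up to a factor of order $\ln(1/\omega)$. The cost is at least of order $\omega^{-1/2}$ whenever $N<n$, and at least of order $\omega^{-1/4}$ for diagonal systems with $n\ge3$. In contrast, $4n-3$ nonlinearities attain the optimal order $\ln(1/\omega)$ for zero input. The results are applied to recurrent neural networks.

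## 1. Introduction

Short-time stability [2] asks that trajectories respect prescribed bounds over a finite horizon, and its annular version [3] also keeps them away from the origin. Mei, Efimov and Ushirobira [1], motivated by classification with recurrent networks, introduced *annular settling* (AS): all trajectories issued from one annulus must lie in a second annulus at a given time $T$.

They studied this property for generalized Persidskii systems [4, 5], which consist of a linear part and scalar sector nonlinearities acting on linear forms of the state. Their sufficient conditions are linear matrix inequalities, and they allow one annulus to be contained in the other.

We consider the nested case, in which the system must raise small states, lower large ones, and deliver all of them to a shell of relative width $\omega$. The conditions of [1] are never feasible in this case (Remark 2). We therefore ask how thin a shell *any* valid condition could certify, and which systems reach that limit.

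The closest limitation known to us is the Grönwall bound, under which accuracy $\omega$ costs a gain–time product of order $\ln(1/\omega)$. Abdel Aal, Chen, Viola and Chen [6] show that it is exact for regulation to a point by unrestricted vector fields, and they leave structured plants open. Liu, Lü and Zuazua [7] derive a qualitative obstruction to routing balls from the semigroup property. Oscillator designers know a planar conflict between low distortion and fast amplitude settling, which multiphase amplitude detection relieves [8]. We know of no lower bound for AS that involves the dimension or the number of nonlinearities.

Our main contribution is such a bound, together with a construction that attains it. For zero input and a thin nested target, the results are as follows. Here $N$ counts the scalar nonlinearities, $r\le N$ is the rank of the linear forms that they read, and the constants depend only on the initial annulus.

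| Class of systems | Least value of $LT$ |
|---|---|
| $3\le N\le n/\ln(1/\omega)$ | $\asymp n/(N\omega)$ |
| $r<n$, any $N$ | $\ge c\,k\,\omega^{-1+1/k}$, where $k=\lceil n/r\rceil$ |
| diagonal, $n\ge3$, any $N$ | $\ge c\,\omega^{-1/4}$ |
| $N\ge4n-3$ | $\asymp\ln(1/\omega)$ |

For every $k\ge2$, the exponent in the second row is attained for suitable $n$ and $r$. A single direction that the nonlinearities do not read thus changes the cost from logarithmic to polynomial.

The proofs use several classical ideas: the attractor of a trapping region [9], a quadratic coupling of thermostat type [10], cross-term Lyapunov functions as in hypocoercivity [11], and the doubling argument for approximately additive functions [12].

Section 2 recalls the definitions, and Section 3 formulates the problem. Section 4 gives the bounds, and Section 5 applies them to recurrent networks. The longer proofs are in the Appendix.

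## Notation

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $B(\delta)$ is the closed ball of radius $\delta$ about the origin.
- $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$, and $|I|$ is the Lebesgue measure of $I\subset\mathbb R$.
- Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the initial radii $\epsilon_1,\epsilon_2$ and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$.

## 2. Preliminaries

Consider
$$\dot x=F(x)+u,\qquad x\in\mathbb R^n, \tag{1}$$
where $F$ is locally Lipschitz, $F(0)=0$, and $u$ is measurable and essentially bounded. Solutions are assumed to exist for all $t\ge0$. The flow for $u=0$ is denoted by $\Phi_t$.

**Definition 1** ([1]). System (1) is *annular settled* (AS) with respect to $(T,\epsilon_1,\epsilon_2,\gamma,\delta_1,\delta_2)$ if
$$\epsilon_1\le\|x(0)\|\le\epsilon_2,\quad \|u(t)\|\le\gamma\ \text{a.e.}\quad\Longrightarrow\quad\delta_1\le\|x(T)\|\le\delta_2 .$$

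Two published facts are needed, for Theorem 3 and Corollary 2 only.

**Fact 1** ([13]). If $f$ is smooth and $|f^{(i)}|\ge\beta>0$ on an interval, with $i\ge1$, then the subset of that interval where $|f|\le\alpha$ has measure at most $C_i(\alpha/\beta)^{1/i}$, where $C_i$ depends only on $i$.

**Fact 2** ([14, Theorem 4.1]). Linear combinations of the functions $v\mapsto\tanh(h^\top v+b)$ approximate every $C^1$ function, together with its gradient, uniformly on compact sets.

## 3. Problem Statement

A generalized Persidskii system is a system (1) with
$$F(x)=A_0x+\sum_{j=1}^MA_jF_j(H_jx), \tag{2}$$
where $H_j\in\mathbb R^{k_j\times n}$ and $F_j$ applies a scalar function $f_j^i$ to the $i$th coordinate of its argument. Let $N=\sum_jk_j$. Let $H\ne0$ be the matrix obtained by stacking the $H_j$, and let $r=\operatorname{rank}H$. The system is *diagonal* if every $H_j$ equals $I_n$.

**Assumption 1.** Each $f_j^i$ is locally Lipschitz and satisfies $\nu f_j^i(\nu)>0$ for $\nu\neq0$.

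Rescaling the state preserves the form (2), so we normalize the outer terminal radius.

**Assumption 2.** The radii satisfy
$$0<\epsilon_1<1<\epsilon_2,\qquad \delta_1=1-\omega,\qquad\delta_2=1,\qquad 0<\omega\le\frac{1-\epsilon_1^2}{20}.$$

Both assumptions are in force from now on, and AS refers to these radii. Put $\mathcal D=\{x:1-\omega\le\|x\|\le1\}$.

The *gain* $L$ is the least Lipschitz constant of $F$ on $B(1)$. Multiplying $F$ by a positive constant shortens or lengthens the settling time at will, so the meaningful cost is $LT$. The problem is to find its least possible value.

**Remark 1.** The sector condition is no obstacle to constructions. Given a locally Lipschitz $\varphi$ with $\varphi(0)=0$, make it constant on each side of a large interval. Then put $f(\nu)=\varphi(\nu)+\ell\nu$, with $\ell$ larger than the Lipschitz constant of $\varphi$, and compensate the linear term in $A_0$. This changes neither $H$ nor the vector field on a prescribed ball. The new field is globally Lipschitz, and $0<\nu f(\nu)\le2\ell\nu^2$ for $\nu\ne0$. In particular, the integral bounds of [1, Assumption 2] hold.

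**Remark 2.** The AS conditions of [1, Corollary 2] rest on two functions $\overline V$ and $\underline V$, with lower and upper $\mathscr K_\infty$ bounds $\overline\alpha_1,\overline\alpha_2$ and $\underline\alpha_1,\underline\alpha_2$. For $u=0$ they give $\dot{\overline V}\le\beta_2\overline V$ and $\dot{\underline V}\ge\beta_1\underline V$ on $\mathbb R^n$, with
$$e^{\beta_2T}\overline\alpha_2(\epsilon_2)\le\overline\alpha_1(\delta_2),\qquad e^{\beta_1T}\underline\alpha_1(\epsilon_1)\ge\underline\alpha_2(\delta_1).$$
Since $\delta_2<\epsilon_2$, the first inequality forces $\beta_2<0$, so every unforced solution tends to zero. Since $\delta_1>\epsilon_1$, the second forces $\beta_1>0$, so no nonzero solution does. These conditions are therefore infeasible under Assumption 2.

## 4. Settling bounds

The following theorem is the principal result. It concerns the system itself, so it limits every sufficient condition for AS.

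**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $k=\lceil n/r\rceil$. If system (1), (2) is AS with time $T$ and input bound $\gamma\ge0$, then*
$$L\ \ge\ \frac{k\,\omega^{1/k}}{80\,\omega}\,\max\Big\{\frac{1-\epsilon_1^2}{T},\ \gamma\Big\}. \tag{3}$$

In particular, $r<n$ implies $LT\ge(1-\epsilon_1^2)/(40\sqrt\omega)$. If $r\le n/\ln(1/\omega)$, then $\omega^{1/k}\ge1/e$, and no valid condition can certify a width that violates
$$\omega\ \ge\ \frac{n}{220\,rL}\,\max\Big\{\frac{1-\epsilon_1^2}{T},\ \gamma\Big\}. \tag{4}$$

The idea of the proof is that settling at one instant forces an invariant set in $\mathcal D$ that surrounds the origin. Some direction remains almost invisible to the nonlinearities for a time $\tau$ of order $k\omega^{1/k}/L$. Each interior state lies on a chord in that direction with both ends in the invariant set. The flow is almost affine on this chord, so the squared norm of the interior state can grow by only $O(\omega)$ in time $\tau$.

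The next theorem supplies matching systems.

**Theorem 2.** *Let Assumption 2 hold, and let $1\le m\le n-1$, $T>0$ and $\gamma\ge0$. There is an AS system (1), (2) that satisfies Assumption 1 and has $N=2m+1$, $r=m+1$ and*
$$L\le C\,\frac{n}{m\,\omega}\Big(\frac1T+\gamma\ln\frac1\omega\Big).$$

In the construction, $m$ lossless chains exchange energy with one scalar coordinate, which alone regulates the norm. The regulation can be misled while the chains hold energy. A monotone quantity shows that this happens during at most one time interval.

**Corollary 1.** *Let Assumption 2 hold, and let $3\le N\le n/\ln(1/\omega)$. Let $L_*$ be the infimum of the gains of AS systems (1), (2) with at most $N$ scalar nonlinearities satisfying Assumption 1. Then*
$$c\,\frac{n}{N\omega}\Big(\frac1T+\gamma\Big)\le L_*\le C\,\frac{n}{N\omega}\Big(\frac1T+\gamma\ln\frac1\omega\Big).$$
*In particular, $L_*T\asymp n/(N\omega)$ whenever $\gamma T\ln(1/\omega)\le1$.*

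*Proof.* Use (4) with $r\le N$, and Theorem 2 with $m=\lfloor(N-1)/2\rfloor\ge N/4$. ∎

When $n$ and $r$ are fixed and $\omega\to0$, the factor $\omega^{1/k}$ in (3) becomes significant. It cannot be removed.

**Theorem 3.** *Let Assumption 2 hold, let $\gamma=0$ and $2\le r<n$, and put $d=\lceil(n-1)/(r-1)\rceil$. For every $T>0$ there is an AS system (1), (2) that satisfies Assumption 1 and has $\operatorname{rank}H\le r$ and*
$$LT\le C_n\,\omega^{-1+1/d},$$
*where $C_n$ depends only on $n,\epsilon_1,\epsilon_2$. No bound on $N$ is asserted.*

Thus the exponent of $\omega$ in (3) is optimal whenever $d=k$. This includes all $r$ with $(n+1)/2\le r<n$, where $k=2$. For an arbitrary $k\ge2$, it includes $n=k(r-1)+1$ with $r\ge k$.

Full rank does not by itself restore a logarithmic cost.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $n\ge3$. Every diagonal AS system (1), (2), with any $M$ and any $\gamma\ge0$, satisfies*
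$$LT\ge\frac{1-\epsilon_1^2}{160\,\omega^{1/4}}.$$

Linearly many suitably oriented nonlinearities do restore it.

**Theorem 5.** *Let Assumption 2 hold, let $\gamma=0$, and let $N\ge4n-3$. The infimum of $LT$ over AS systems (1), (2) with at most $N$ scalar nonlinearities satisfying Assumption 1 is $\asymp\ln(1/\omega)$.*

*Proof.* The lower bound is Grönwall's. Let $K$ be the set given by Lemma 1 in Appendix A, and let $\|x_0\|=\epsilon_1$. The ray from the origin through $\Phi_T(x_0)\in\mathcal D$ meets $\partial K$ within distance $\omega$ of that point. Write the intersection point as $\Phi_T(x_1)$, with $x_1\in\partial K$. Both trajectories stay in $B(1)$, so
$$1-\omega-\epsilon_1\le\|x_1-x_0\|\le e^{LT}\omega.$$
Since $\omega\le(1-\epsilon_1)/10$, this gives $LT\ge c\ln(1/\omega)$.

For the upper bound, write $x=(w,z)\in\mathbb R\times\mathbb R^{n-1}$, put $E=\|x\|^2-(1-\omega/2)$, and consider
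$$\dot w=\|z\|^2-wE,\qquad \dot z=-wz.$$
Its gain is bounded by an absolute constant. Its right-hand side is a linear combination, with vector coefficients, of the functions $(w\pm z_i)^2$, $(w\pm z_i)^3$ and one polynomial in $w$ that vanishes at zero. By Remark 1 it has the form (2) with $4n-3$ nonlinearities.

Since $\dot E=-2w^2E$, the norm stays in $[\epsilon_1,\epsilon_2]$. Hence
$$\dot w=\|x\|^2-w^2-wE\ge\epsilon_1^2/2-Cw^2 .$$
As $w$ is bounded, integration gives $\int_0^tw^2\ge ct-C$. Thus $|E(t)|\le Ce^{-ct}$, and $|E|\le\omega/2$ by time $C\ln(1/\omega)$. Rescaling time finishes the proof. ∎

## 5. Application to Recurrent Neural Networks

The networks considered in [1] have the form
$$\dot x=Ax+W_0\,g(W_1x)+u, \tag{5}$$
with $N$ hidden neurons. Theorem 1 applies with $r=\operatorname{rank}W_1$, however large $N$ is. Theorem 4 applies when $W_1=I_n$ and $n\ge3$, which covers the usual form of a Hopfield network [15] with an equilibrium at the origin. If $g$ is $1$-Lipschitz, then $L\le\|A\|+\|W_0\|\|W_1\|$, so both theorems give lower bounds on the weights.

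The bound is attained by a standard activation with biases,
$$g^i(\nu)=\tanh(\nu+b_i)-\tanh b_i, \tag{6}$$
which satisfies Assumption 1.

**Corollary 2.** *Let Assumption 2 hold, let $\gamma=0$, and let $2\le r\le n/\ln(1/\omega)$. Among AS networks (5), (6) with any number of neurons and $\operatorname{rank}W_1\le r$, the infimum of $LT$ is $\asymp n/(r\omega)$.*

*Proof.* The lower bound is (4). For the upper bound, apply Lemma 3 of Appendix C to the system of Theorem 2 with $m=r-1$. ∎

**Example 1.** Let $n=1000$, $\operatorname{rank}W_1=10$, $\epsilon_1=1/2$ and $\omega=10^{-4}$. The Grönwall estimate requires only $LT\ge\ln4999\approx8.5$. Theorem 1 requires $LT>8500$ and $L\ge11000\,\gamma$, whatever the number of neurons and whichever activations satisfying Assumption 1 are used.

## 6. Conclusion

For a thin nested target, zero input and $3\le N\le n/\ln(1/\omega)$, the least gain–time product for annular settling has order $n/(N\omega)$. No refinement of the conditions of [1] can pass this limit, and explicit systems attain its order.

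Some gaps remain. A factor $\ln(1/\omega)$ separates the bounds when the input dominates, and no matching construction is given for $N\le2$. The exponent in Theorem 4 is not claimed to be optimal. The number of nonlinearities at which a logarithmic cost first becomes possible is located only between $n$ and $4n-3$.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *If (1) is AS under Assumption 2, there is a compact set $K$ with $B(1-\omega)\subset K\subset B(1)$ such that $\Phi_t(K)=K$ and $\Phi_t(\partial K)=\partial K$ for all $t\ge0$. Every solution that starts on $\partial K$ with $\|u\|\le\gamma$ stays in $\mathcal D$ for all $t\ge0$.*

*Proof.* Each $\Phi_t$ is a homeomorphism of $\mathbb R^n$ onto an open set and fixes the origin. It therefore maps the boundary of a compact set onto the boundary of the image.

Put $K_j=\Phi_{jT}(B(\epsilon_2))$. Since $\mathcal D$ lies in the initial annulus, AS can be iterated, and $\partial K_j\subset\mathcal D$ for $j\ge1$. A point of largest norm in $K_j$ is a boundary point, so $K_j\subset B(1)$. The open ball of radius $1-\omega$ is connected, contains $0\in K_j$ and misses $\partial K_j$. Hence $B(1-\omega)\subset K_j$.

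The sets $K_j$ decrease. Their intersection $K$ satisfies the same two inclusions, and $\Phi_T(K)=K$.

For small $t>0$ we have $\Phi_t(K)\subset B(\epsilon_2)$. Hence $\Phi_t(K)=\Phi_{jT}(\Phi_t(K))\subset K_j$ for every $j$. Thus $\Phi_t(K)\subset K$ for small $t$, and therefore for all $t\ge0$. If $jT\ge t$, then also $K=\Phi_t(\Phi_{jT-t}(K))\subset\Phi_t(K)$. This proves the invariance of $K$ and of $\partial K\subset\mathcal D$.

Finally, fix $x_0\in\partial K$ and $t\ge0$, and choose $j\ge1$ with $jT\ge t$. Write $x_0=\Phi_{jT-t}(x_-)$ with $x_-\in\partial K$. Start at $x_-$, apply zero input for time $jT-t$, and then apply $u$ for time $t$. Using AS $j$ times shows that the endpoint lies in $\mathcal D$. ∎

Note that $L>0$, since otherwise the sphere of radius $\epsilon_1$ would consist of equilibria. Put
$$\tau=\frac{k\,\omega^{1/k}}{5L}.$$

**Lemma 2.** *There is a continuous curve $\zeta:[0,\tau]\to\mathbb R^n$ with $\|\zeta(0)\|=1$ and the following property. Let $s\in\mathbb R$ and $g\ge0$. Let $x$ and $\tilde x$ be solutions with inputs $0$ and $g\zeta(t)$, respectively, that stay in $B(1)$ on $[0,\tau]$ and satisfy $\tilde x(0)=x(0)+s\zeta(0)$. Then*
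$$\|\tilde x(t)-x(t)-(s+gt)\zeta(t)\|\le(|s|+gt)\,\omega,\qquad 0\le t\le\tau. \tag{7}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $\ker H$, and put $\Pi'=I_n-\Pi$ and $A=A_0\Pi$. By (2),
$$F(x)=Ax+F(\Pi'x),\qquad Ax=F(\Pi x).$$
In particular, $\|A\|\le L$.

Since $(k-1)r<n$, there is a unit vector $\zeta_0$ with $\Pi'A^i\zeta_0=0$ for $0\le i\le k-2$. The curve $\zeta(t)=e^{At}\zeta_0$ satisfies
$$\|\Pi'\zeta(t)\|\le\sum_{i\ge k-1}\frac{(Lt)^i}{i!}\le e^{Lt}\frac{(Lt)^{k-1}}{(k-1)!}.$$

Let $h=\tilde x-x-(s+gt)\zeta$. Then $h(0)=0$ and $\dot h=Ah+F(\Pi'\tilde x)-F(\Pi'x)$. Both projected points lie in $B(1)$, so
$$\|\dot h\|\le2L\|h\|+L(|s|+gt)\|\Pi'\zeta\|.$$
Grönwall's inequality gives $\|h(t)\|\le(|s|+gt)\,e^{2Lt}(Lt)^k/k!$. For $t\le\tau$, the bound $k!\ge(k/e)^k$ yields
$$e^{2Lt}\frac{(Lt)^k}{k!}\le\Big(\frac{e^{7/5}}5\Big)^k\omega\le\omega.\qquad∎$$

*Proof of Theorem 1.* Choose $s_0\in[1-\omega,1]$ with $s_0\zeta_0\in\partial K$. Apply (7) with $x\equiv0$, $s=s_0$ and $g=0$. Since $\Phi_t(s_0\zeta_0)\in\mathcal D$ and $\omega\le1/20$, we obtain
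$$1-2\omega\le\|\zeta(t)\|\le2,\qquad0\le t\le\tau. \tag{8}$$

Let $v$ be an interior point of $K$, and let $t\le\tau$. There are $s_-<0<s_+$ with $v+s_\pm\zeta_0\in\partial K$, and $s_+-s_-\le2$. Let $s$ be the random variable with values $s_\pm$ and mean zero. Then $\mathbb Es^2=|s_-|s_+\le1$.

By Lemma 1 and (7), $\|\Phi_t(v)+s\zeta(t)\|\le1+|s|\omega$. Also $\|v+s\zeta_0\|\ge1-\omega$. Squaring and averaging give
$$\|\Phi_t(v)\|^2+\|\zeta(t)\|^2\,\mathbb Es^2\le(1+\omega)^2,\qquad \|v\|^2+\mathbb Es^2\ge(1-\omega)^2 .$$
Subtract these inequalities and use $\|\zeta(t)\|^2\ge1-4\omega$:
$$\|\Phi_t(v)\|^2\le\|v\|^2+8\omega,\qquad 0\le t\le\tau. \tag{9}$$

An unforced trajectory that starts with norm $\epsilon_1$ stays in the interior of $K$ and reaches $\mathcal D$ at time $T$. Iterating (9) gives
$$(1-\omega)^2-\epsilon_1^2\le8\omega\,(T/\tau+1).$$
By Assumption 2, $T/\tau\ge(1-\epsilon_1^2)/(16\omega)$. This is the first bound in (3).

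For the second bound, start at $s_0\zeta_0$ and apply the input $g\zeta(t)$ on $[0,\tau]$, with $g=\gamma/2$. It is admissible by (8), so the solution stays in $\mathcal D$ by Lemma 1. Now (7) with $x\equiv0$, together with (8), gives
$$1\ge(1-\omega+g\tau)(1-3\omega).$$
Hence $g\tau\le5\omega$, that is, $L\ge\gamma k\omega^{1/k}/(50\omega)$. ∎

## Appendix B. Proof of Theorem 2

**Step 1: the system.** Write $x=(w,z)\in\mathbb R\times\mathbb R^{n-1}$. Split $z$ into $m$ chains $(z_{j,1},\dots,z_{j,d_j})$ with $1\le d_j\le d:=\lceil(n-1)/m\rceil$. Put
$$y_j=z_{j,d_j},\qquad\sigma=\sum_jd_jy_j^2,\qquad R=2\epsilon_2,\qquad\kappa=\frac1{4R},\qquad\rho=1-\frac\omega2 .$$
Let $\mu_{j,i}=\sqrt{i\,d_j}$ for $1\le i<d_j$, and $\mu_{j,0}=\mu_{j,d_j}=0$. Terms with a zero coefficient are omitted below. The unforced system is
$$\begin{aligned}
\dot w&=\kappa\sigma+S,\\
\dot z_{j,i}&=\mu_{j,i-1}z_{j,i-1}-\mu_{j,i}z_{j,i+1}\qquad(i<d_j),\\
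\dot y_j&=\mu_{j,d_j-1}z_{j,d_j-1}-\kappa d_jwy_j .
\end{aligned}\tag{10}$$
Denote by $F^0$ the vector field with $S=0$. It conserves $\|x\|$. On $B(R)$, its linear and quadratic parts have Lipschitz constants at most $2d$ and $d$.

Let $\lambda=\ln(1/\omega)$ and $a=\theta\omega$. The constant $\theta\in(0,1/2)$ will be chosen small in terms of $\epsilon_1,\epsilon_2$, and in Steps 1–4 the constants $c,C$ do not depend on it. Define
$$\phi(s)=\operatorname{sat}(8s/\omega)\,|s|^{3/4},\qquad \psi(s)=\phi(s)+\frac{\operatorname{sat}(8s/\omega)}{\lambda},\qquad S=a\,w\,\psi(\rho-w^2).$$
The functions $\phi$ and $\psi$ are odd and nondecreasing, with Lipschitz constants at most $3\omega^{-1/4}$ and $11/\omega$. Hence (10) has Lipschitz constant at most $Cd$ on $B(R)$.

The identities
$$4wy_j=(w+y_j)^2-(w-y_j)^2,\qquad 2y_j^2=(w+y_j)^2+(w-y_j)^2-2w^2$$
express (10) through $2m$ squares and one function of $w$. By Remark 1, it has the form (2) with $N=2m+1$ and $r=m+1$.

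We first consider inputs with $\|u\|\le\theta a/\lambda$. All estimates are made on a time interval $[0,t_*]$ during which the solution stays in $\mathcal U=\{\epsilon_1/2\le\|x\|\le R\}$.

**Step 2: a monotone quantity.** Put
$$q=\sum_j\frac1{d_j}\sum_{i<d_j}\mu_{j,i}z_{j,i}z_{j,i+1},\qquad p=q+\frac\kappa2w\|y\|^2,\qquad \xi=\frac{w+\kappa p/2}{\|x\|}.$$
Since $\mu_{j,i}\le d_j$, the symmetric matrix of $q$ has norm at most one. On $\mathcal U$ it follows that $|p|\le\frac98\|z\|^2$ and $\|\nabla\xi\|\le C$. Moreover,
$$\|x\|^2(1-\xi^2)=\|z\|^2-\kappa wp-\frac{\kappa^2p^2}4\in\Big[\tfrac12\|z\|^2,\ 2\|z\|^2\Big]. \tag{11}$$
Thus $|\xi|\le1$ and $1-\xi^2\asymp\|z\|^2$.

Differentiate $q$ along $F^0$. The products $z_{j,i}z_{j,i+2}$ cancel. The coefficient of $z_{j,i}^2$ is $(\mu_{j,i}^2-\mu_{j,i-1}^2)/d_j$, which equals $1$ for $i<d_j$ and $1-d_j$ for $i=d_j$. With $X=\sum_j\mu_{j,d_j-1}z_{j,d_j-1}y_j$, we get
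$$\dot q=\|z\|^2-\sigma-\kappa wX,\qquad \tfrac12\tfrac d{dt}\|y\|^2=X-\kappa w\sigma .$$
The terms containing $X$ cancel in $\dot p$:
$$\dot p=\|z\|^2-(1+\kappa^2w^2)\sigma+\tfrac12\kappa^2\sigma\|y\|^2 .$$
Because $\kappa|w|\le1$, the derivative of $w+\kappa p/2$ along $F^0$ is at least $\kappa\|z\|^2/2$. Since $F^0$ conserves the norm, (11) yields
$$\nabla\xi\cdot F^0\ge2c_1(1-\xi^2)\quad\text{on }\mathcal U,\qquad c_1=\kappa\epsilon_1/16. \tag{12}$$

**Step 3: a single transition.** The term $S$ and the input have size at most $Ca$. Hence, along the full system,
$$\dot\xi\ge2c_1(1-\xi^2)-C_1a$$
for a constant $C_1\ge c_1$. Put $\nu=C_1a/c_1$, which is less than one for small $\theta$, and let
$$I=\{t\in[0,t_*]:1-\xi(t)^2>\nu\}.$$

On $I$ we have $\dot\xi\ge c_1(1-\xi^2)>0$ almost everywhere. So $\xi$ can leave the band $\{1-\xi^2>\nu\}$ only at its upper end, and it cannot return. Therefore $I$ is an interval, possibly empty.

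On this interval,
$$\tfrac d{dt}\operatorname{artanh}\xi\ge c_1,\qquad \tfrac d{dt}\arcsin\xi\ge c\|z\|.$$
Consequently,
$$|I|\le\frac{\ln(4/\nu)}{c_1}\le C\lambda\ln\frac1\theta,\qquad\int_I\|z\|\,dt\le C,\qquad \|z\|^2\le Ca\ \text{ outside }I. \tag{13}$$

**Step 4: the norm.** The quantity $E=\|x\|^2-\rho$ satisfies
$$\dot E=-2aw^2\psi(E-\|z\|^2)+2x^\top u .$$
Fix a sign $\varsigma\in\{-1,1\}$ and put $D=\max\{\varsigma E,\omega/4\}$. This function is absolutely continuous, and $\dot D=0$ almost everywhere on $\{D=\omega/4\}$.

Since $\psi$ is odd and nondecreasing, almost everywhere
$$\dot D\le2aR^2\psi(\|z\|^2)+2R\|u\|\le Ca\big(\|z\|+1/\lambda\big).$$
By (13), the growth of $D$ over any subinterval of $I$ is at most $C\theta\ln(1/\theta)\,\omega$. For small $\theta$, this is at most
$$\Gamma:=\min\{\omega/8,\ \epsilon_1^2/2\}.$$

Outside $I$, and for small $\theta$, we have $\|z\|^2\le\min\{\omega,\epsilon_1^2\}/8$, and hence $w^2\ge\epsilon_1^2/8$. If also $D>\omega/4$, then $\varsigma(E-\|z\|^2)\ge D/2\ge\omega/8$. Therefore
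$$\dot D\le-\frac{\epsilon_1^2a}4\Big((D/2)^{3/4}+\frac1\lambda\Big)+\frac{2R\theta a}\lambda\le-c\,a\,D^{3/4}, \tag{14}$$
again for small $\theta$.

It follows that $D(t)\le D(s)+\Gamma$ whenever $s\le t$. Taking $s=0$ and both signs gives
$$\epsilon_1^2/2\le\|x(t)\|^2\le\epsilon_2^2+\Gamma .$$
So the solution never reaches $\partial\mathcal U$, and $t_*$ is arbitrary.

By (14), on any interval of length $C/a$ disjoint from $I$, the function $D$ reaches $\omega/4$. The complement of $I$ has at most two components. Hence $D$ reaches $\omega/4$ by time $|I|+2C/a$, and afterwards $D\le3\omega/8$.

**Step 5: rescaling.** Fix $\theta$. We have shown that there is $T_1\le C/\omega$ such that
$$1-\frac{7\omega}8\le\|x(t)\|^2\le1-\frac\omega8\qquad\text{for all }t\ge T_1, \tag{15}$$
for every initial state in the initial annulus and every input bounded by $\gamma_1=\theta^2\omega/\lambda$. Such states lie in the interior of $\mathcal D$.

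Multiply the vector field by $T_1/T+\gamma/\gamma_1$. The new system is AS with time $T$ and input bound $\gamma$. Its gain is at most $Cd\,(T_1/T+\gamma/\gamma_1)$, and $d\le2n/m$. ∎

## Appendix C. Proof of Theorem 3

**Lemma 3.** *Let $R>1$ and $F(x)=Jx+G(Px)$, where $P$ has $r$ orthonormal rows, $G(0)=0$, and $G$ is $L_G$-Lipschitz on $B(R)$. Suppose that all unforced solutions from the initial annulus stay in the interior of $B(R)$ on $[0,T]$ and end in the interior of $\mathcal D$. Then some network (5), (6) with $\operatorname{rank}W_1\le r$ is AS for $\gamma=0$ and has gain at most $\|J\|+L_G+1$.*

*Proof.* Extend $G$ from $B(R)$ by composing it with the metric projection onto that ball, and mollify. Approximate the result in $C^1$ by Fact 2, and subtract the value at zero. This gives a network $\tilde G$ with activations (6) that is arbitrarily close to $G$ uniformly on $B(R)$ and is $(L_G+1)$-Lipschitz there. By compactness of the initial annulus and Grönwall's inequality, the field $Jx+\tilde G(Px)$ is AS once the approximation is close enough. ∎

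For system (10), the lemma is used with $Px=(w,y)$, before time is rescaled.

*Proof of Theorem 3.* In this proof the constants may also depend on $n$. Use (10) with $m=r-1$, so that $d\ge2$, and replace $a$ and $S$ by
$$a=\theta\,\omega^{1-1/d},\qquad S=a\,w\,\phi(\rho-w^2)\,\chi(\|y\|/a),$$
where $\chi(s)=\max\{0,\min\{1,2-s\}\}$. Since $a\le\sqrt\omega$, the field has Lipschitz constant at most $C$ on $B(R)$. As before, work on an interval $[0,t_*]$ during which the solution stays in $\mathcal U$.

Direct differentiation gives $|\partial_w\xi|\le C\|z\|^2$. For small $\theta$, (11) and (12) therefore imply $\dot\xi\ge c_1(1-\xi^2)$ throughout. Either $z\equiv0$, or $z$ never vanishes and $\operatorname{artanh}\xi$ increases at rate at least $c_1$. In both cases, with $t_0$ a point where $|\xi|$ is least,
$$\|z(t)\|\le Ce^{-c_1|t-t_0|}. \tag{16}$$

We claim that
$$\int_{\{t\,:\,\|y(t)\|\le2a\}}\|z\|^{3/2}\,dt\le Ca^{1/(d-1)}. \tag{17}$$
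Consider a subinterval of length at most a small constant $\tau_0$, starting at $t_1$, and suppose that $\beta=\|z(t_1)\|>0$. Let $x^0$ be the solution for $F^0$ with $x^0(t_1)=x(t_1)$. On this subinterval, $\|x-x^0\|\le Ca$, and both $\|z\|$ and $\|z^0\|$ are at most $C\beta$.

Along $F^0$, induction gives, for $0\le i<d_j$,
$$y_j^{(i)}=\mu_{j,d_j-1}\cdots\mu_{j,d_j-i}\,z_{j,d_j-i}+\sum_{l<i}Q_{j,i,l}(x)\,z_{j,d_j-l},$$
with polynomials $Q_{j,i,l}$. This linear system in $z$ is triangular, with a nonzero constant diagonal and bounded entries. Hence some derivative $(y^0_j)^{(i)}(t_1)$ with $i\le d-1$ has modulus at least $c\beta$. All derivatives of $y^0$ of order at most $d$ are bounded by $C\beta$. For small $\tau_0$, that derivative therefore has modulus at least $c\beta/2$ on the whole subinterval.

The inequality $\|y\|\le2a$ implies $|y_j^0|\le Ca$. The set where it holds thus has measure at most $C(a/\beta)^{1/(d-1)}$. Indeed, this is trivial if $a/\beta$ is bounded below. If $a/\beta$ is small, the set is empty when $i=0$, and Fact 1 applies when $i\ge1$.

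The subinterval therefore contributes at most $Ca^{1/(d-1)}\beta^{3/2-1/(d-1)}$ to (17). The exponent of $\beta$ is at least $1/2$. Summing over consecutive subintervals and using (16) proves the claim.

Now $\dot E=-2aw^2\phi(E-\|z\|^2)\chi(\|y\|/a)$. Define $D$ as in Appendix B. By (17), its total growth is at most
$$Ca^{d/(d-1)}\le C\theta\omega\le\Gamma$$
for small $\theta$. As before, the solution stays in the interior of $\mathcal U$.

By (16), outside an interval of length $C\ln(1/a)$ we have $\|z\|\le a$. There $\chi=1$ and $\|z\|^2\le\min\{\omega,\epsilon_1^2\}/8$. Hence $\dot D\le-caD^{3/4}$ whenever $D>\omega/4$. The end of Step 4 now gives (15) with $T_1\le C/a$. Apply Lemma 3 on $[0,T_1]$ and rescale time. ∎

## Appendix D. Proof of Theorem 4

Rescale time so that $L=1$, and take $u=0$. Put $\mathcal R(x)=x^\top F(x)$, which is $2$-Lipschitz on $B(1)$.

**Step 1: a bound on the sphere.** By Lemma 1, each point of $\partial K$ lies on a trajectory that stays in $\mathcal D$ for all $t\in\mathbb R$. Along it, $\mathcal R=\frac12\frac d{dt}\|x\|^2$ is $2$-Lipschitz in time. If $|\mathcal R(x(0))|=\varrho$, integration over $[-\varrho/2,\varrho/2]$ gives $\varrho^2/2\le\omega$. Every unit vector is within $\omega$ of $\partial K$. Thus, on the unit sphere,
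$$|\mathcal R|\le\sqrt{2\omega}+2\omega\le\eta:=2\sqrt\omega. \tag{18}$$

**Step 2: additive functions.** Split the coordinates into three nonempty groups, and write $x=x^1+x^2+x^3$ accordingly. Suppose that a continuous scalar or vector function $h$ satisfies $h(x)=\sum_ih(x^i)$, and that $\|h\|\le\beta$ on the unit sphere. We claim that $\|h\|\le15\beta$ on $B(1)$.

Let $h_*$ be the maximum of $\|h(v)\|$ over vectors $v\in B(1)$ supported on one group. For such a vector put $t=\|v\|^2$, and choose unit vectors $e',e''$ in the other two groups. If $t\le1/2$, then
$$2h(v)+h(\sqrt{1-2t}\,e'')=h(v+\sqrt{1-t}\,e'')-h(\sqrt t\,e'+\sqrt{1-t}\,e'')+h(v+\sqrt t\,e'+\sqrt{1-2t}\,e'').$$
The three arguments on the right are unit vectors, so $\|h(v)\|\le(h_*+3\beta)/2$. If $t>1/2$, then
$$\|h(v)\|\le\beta+\|h(\sqrt{1-t}\,e'')\|\le(h_*+5\beta)/2.$$
Hence $h_*\le5\beta$, which proves the claim.

**Step 3: a bound in the ball.** For a diagonal system, $F$ is a sum of functions of single coordinates that vanish at zero. The same is true of its odd and even parts $F^o$ and $F^e$, and both are $1$-Lipschitz on $B(1)$. Write
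$$\mathcal R(x)=h(x)+\sum_{i<j}b_{ij}(x)+x^\top F^e(x),$$
where
$$h(x)=\sum_i(x^i)^\top F^o(x^i),\qquad b_{ij}(x)=(x^i)^\top F^o(x^j)+(x^j)^\top F^o(x^i).$$

Replace $x$ by $\sum_is_ix^i$, with signs $s_i=\pm1$. Then $h(x)$ is the average of $\mathcal R$ over the eight choices of signs, and $b_{ij}(x)$ is the average of $s_is_j\mathcal R$. By (18), both are bounded by $\eta$ on the sphere. Step 2 gives $|h|\le15\eta$ on $B(1)$. Since $b_{ij}$ does not depend on the remaining group, $|b_{ij}|\le\eta$ on $B(1)$.

Next, $x^\top F^e(x)=\frac12(\mathcal R(x)-\mathcal R(-x))$, and $F^e$ is unchanged when any single coordinate changes sign. Therefore
$$\sum_l|x_l|\,|F^e_l(x)|\le\eta\qquad\text{for }\|x\|=1. \tag{19}$$

Take a unit vector $x$ with nonnegative coordinates, and suppose that $g=\|F^e(x)\|>0$. Note that $g\le1$. Let $v_l=|F^e_l(x)|/g$, and let $x'$ be the unit vector in the direction of $x+gv/2$. Then $\|x'-x\|\le g/2$ and $x_l'\ge gv_l/3$. Applying (19) at $x'$ gives
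$$\eta\ge\frac g3\sum_lv_l|F^e_l(x')|\ge\frac{g^2}6 .$$
Thus $\|F^e\|\le\sqrt{6\eta}$ on the sphere, and Step 2 gives $\|F^e\|\le15\sqrt{6\eta}$ on $B(1)$. Altogether, since $\omega\le1/20$,
$$|\mathcal R|\le18\eta+15\sqrt{6\eta}\le70\,\omega^{1/4}\qquad\text{on }B(1).$$

A trajectory that starts with norm $\epsilon_1$ stays in $K\subset B(1)$ and reaches $\mathcal D$ at time $T$. Restoring $L$, we obtain
$$140\,LT\,\omega^{1/4}\ge(1-\omega)^2-\epsilon_1^2\ge\tfrac9{10}(1-\epsilon_1^2).\qquad∎$$
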